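# A Dichotomy for Budgeted Submodular Maximization over Minor-Closed Classes of Packed Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks which grammaticality constraints allow a submodular summary score to be approximated within a constant factor. We represent the valid summaries by a packed forest, that is, an acyclic dynamic program whose derivations repeat no node or token. Rules have costs, there is one budget, and the score is any monotone submodular function given by a value oracle. We show that in this model the extraction of dependency subtrees is the only obstacle. Suppose that a forest contains no copy of the extraction problem on $m$ complete $m$-ary trees with $r+1$ levels. Then a deterministic local search achieves the ratio $1/(r+1)-\epsilon$, in polynomial time for fixed $r$, $m$ and $\epsilon$. Conversely, wide copies with $r$ levels limit the ratio to $2/(r+2)$. For every minor-closed class of forests, and for the forests of every fixed tree automaton, these bounds characterize when a constant ratio is possible and determine it within a factor of two.

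## 1 Introduction

A system that extracts and compresses sentences jointly has to balance two requirements. The summary should cover the source without redundancy, which is naturally expressed by a submodular score. It should also be grammatical, which imposes a large number of logical constraints on the selected words.

Morita et al. (2013) reconciled the two by admitting only rooted subtrees of a fixed dependency parse. Their greedy algorithm has the ratio $\frac12(1-e^{-1})$, provided that a subtree of maximum density can be found exactly. Their procedure for finding it requires the score to be a sum of word scores, and they left general submodular scores open. They also observed that rooted subtrees form a greedoid, and so raised the prospect of guarantees for constraints well beyond matroids.

Meanwhile, most models of grammaticality are *dynamic programs*. Word lattices, tree automata, and parse charts with deletion or paraphrase rules all describe their outputs by a packed forest. Any additive score can be maximized over such a forest by the Viterbi algorithm. For submodular scores, the known general guarantees deteriorate as the input grows, even for paths and for tree automata. The underlying question is therefore which dynamic programs admit a constant ratio.

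We answer this question for forests with rule costs and one budget, in the value oracle model. The answer is that subtree extraction, which appeared to be a convenient special case, governs the general problem. We define the *depth* of a class of forests as the largest number of levels of an arbitrarily wide dependency tree whose extraction problem occurs inside the class. For a minor-closed class of finite depth $r$, the best polynomial-time ratio lies between $1/(r+1)$ and $2/(r+2)$. If the depth is infinite, no constant ratio is possible. The same holds for the forests of a fixed tree automaton, and in that case infinite depth forces an almost logarithmic loss.

The main difficulty is the algorithm. Derivations branch, their alternatives share nodes, and neither the union of two derivations nor a part of one need be valid. We overcome this difficulty by examining the ways of leaving the current derivation and rejoining it. After a bounded number of guesses, the search for such a detour is an instance of the same problem with one level fewer. A local search with a decreasing price per unit of cost then loses only an additive one in the reciprocal of the ratio, and it never exceeds the budget.

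## 2 Related Work

A function $f:2^V\to\mathbb R$ is *submodular* if the gain $f(X\mid S)=f(S\cup X)-f(S)$ does not increase when elements outside $X$ are added to $S$. Throughout, $f$ is also monotone and $f(\emptyset)=0$. The ratio $1-e^{-1}$ is achievable under a budget (Sviridenko, 2004) and under a matroid (Calinescu et al., 2011). Sakaue et al. (2018) allowed arbitrary monotone submodular scores in subtree extraction, with a guarantee that depends on the shape of the sentence trees. Streit and Garg (2026) gave parameterized guarantees for a class of greedoids that combine matroids with prerequisites.

Packed forests (Billot and Lang, 1989) are closely related to decomposable circuits (Darwiche, 2001). For paths, Chekuri and Pál (2005) obtained a logarithmic loss in quasi-polynomial time. Rohwedder (2026) obtained a subpolynomial loss in polynomial time, and Belgi and Nutov (2026) reduced it to a logarithmic one. The work closest to ours is that of Ishihata et al. (2018), who asked which constraints admit efficient approximation. They obtained a logarithmic loss, without a budget, for monadic second-order constraints on graphs of bounded treewidth, by compiling the constraints into circuits. These results do not identify when the loss can be constant.

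Our proofs use several known ideas. Local optima are $\frac12$-approximate for matroids (Fisher et al., 1978) and for the edge neighborhoods of 0/1 polytopes (Bruggmann and Zenklusen, 2019). An additive loss per level of recursion is the principle of Chekuri and Pál (2005). Thresholds on gain per cost are standard for budgets (Badanidiyuru and Vondrák, 2014). Our lower bound applies the hidden-solution technique of Mirrokni et al. (2008) and Vondrák (2013) at every level of a tree, following the nested design of Halperin and Krauthgamer (2003). The new step is the structural theorem that excluding one tree suffices for an arbitrary forest.

## 3 Budgeted Submodular Maximization over Packed Forests

### 3.1 Problem Definition

A *packed forest* $G$ has finitely many nodes, one of which is the root, and finitely many rules. A rule has a *head* node, a list of *child* nodes, and a set of *tokens* that it emits. The list and the set may be empty, and distinct rules may agree in all three. We require the directed graph with arcs from heads to children to be acyclic. A node *reaches* itself and its descendants in this graph.

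A *derivation* is obtained by applying a rule to the root and, recursively, to every child. Its *yield* $\tau(Z)$ is the set of tokens that it emits. We always discard nodes and rules that occur in no derivation. We assume that $G$ is *decomposable*: no derivation contains a node twice or emits a token twice. A derivation can thus be identified with its set of rules. Tokens are occurrences in the source, so a repeated word gives several tokens, and their redundancy is expressed by the score.

Each rule $e$ has a real cost $c(e)$, which may be negative. Writing $f(Z)$ for $f(\tau(Z))$ and $c(Z)$ for the total cost, we consider

$$\mathrm{OPT}=\max\{f(Z): Z\text{ is a derivation of }G,\ c(Z)\le L\}. \tag{1}$$

The function $f$ is given by a value oracle. We count oracle calls and arithmetic operations, and $N\ge2$ denotes the size of $G$.

For example, subtree extraction has one node for each phrase. Its *keep* rule emits the phrase, costs its length, and has the dependents of the phrase as children. Its *drop* rule has no tokens, cost or children. A rule at the root joins the sentences.

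### 3.2 Copies of Dependency Trees

Let $S_{h,m}$ be the complete $m$-ary tree with $h$ levels of vertices, so that $S_{1,m}$ is a single vertex. Let $T_{h,m}$ be the disjoint union of $m$ such trees, which we regard as a document of $m$ sentences. The tree $S_{h+1,m}$ is obtained by placing a root above $T_{h,m}$.

Let $T$ be one of these patterns. A *copy* of $T$ in $G$ is a forest obtained from $G$ by deleting rules, with the following properties.

1. There are distinct nodes $x_v$, for $v\in T$, each with exactly two rules, $\mathrm{keep}_v$ and $\mathrm{drop}_v$. Every other node has exactly one rule.
2. The *traces* $\{v:\mathrm{keep}_v\in Z\}$ of its derivations $Z$ are exactly the ancestor-closed subsets of $T$, including the empty set.
3. For each leaf $v$, some token belongs to $\tau(Z)$ exactly when $\mathrm{keep}_v\in Z$.

The third property ties a copy to the output. Ambiguity that leaves the yield unchanged never produces one.

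### 3.3 Local Search Algorithm

A *piece* of a derivation is a nonempty set of its rules that is connected in the derivation tree. Its *top* is the head of its highest rule. Its *holes* are the children of its rules that it does not expand. All pieces with the same top and holes as $C$ are the derivations of a forest $F(C)$, which we call a *factor* (Lemma 1).

Let $Z$ be a derivation of a forest $F$, and let $e\notin Z$ be a rule whose head $x$ is a node of $Z$. The *excursion forest* $H(Z,e)$ has root $x$. Its rules are $e$ and all rules of $F$ whose heads are outside $Z$, with the nodes of $Z$ erased from their child lists and the tokens of $Z$ erased from their output.

Write $Z^y$ for the subtree of $Z$ at $y$. A derivation $Y$ of $H(Z,e)$ defines a derivation $Z\triangleleft Y$ of $F$. It replaces $Z^x$ by the rules of $Y$ and expands each erased child $y$ as $Z^y$.

Algorithm 1 guesses a small set $A$ of rules, which splits the problem into factors. It also guesses a scale for $f$. Here $m\ge1$ and $k\ge2$ are fixed integers, and $\nu$ is the largest value of a single token emitted by a feasible derivation.

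**Algorithm 1** $\mathrm{Solve}_r(G,f,c,L)$

1. For each set $A$ of at most $m+k^2$ rules, do steps 2 and 3.
2. Find a cheapest derivation $Z_0\supseteq A$. Skip $A$ if there is none or if $c(Z_0)>L$. Otherwise record $Z_0$.
3. If $r\ge1$ and $\nu>0$, run Algorithm 2 with $f$ replaced by $f/(2^i\nu)$, for each $0\le i\le\lceil\log_2N\rceil$. Record the results.
4. Return the recorded derivation of largest value, or report infeasibility if there is none.

Algorithm 2 retains $A$ and works inside the factors $F(C)$, where $C$ ranges over the components of $Z_0\setminus A$. It measures cost by

$$\bar c(Z)=\frac{c(Z)-c(Z_0)}{L-c(Z_0)}.$$

If $L=c(Z_0)$, we instead retain in each factor only the rules that occur in its cheapest derivations, and put $\bar c=0$. In both cases, a derivation built from $A$ and the factors has $\bar c\ge0$, and it is feasible exactly when $\bar c\le1$.

Given the current derivation $Z$, order its tokens arbitrarily. Let $\omega(u)$ be the gain of the token $u$ over its predecessors, and let $\omega$ be zero outside $\tau(Z)$. We extend $\omega$ additively to yields, so that $\omega(Z)=f(Z)$. Put $g(\cdot)=f(\cdot\mid\tau(Z))$. For a multiplier $\lambda>0$, the *price* of an excursion $Y$ is

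$$\pi(Y)=\lambda\big(\bar c(Z\triangleleft Y)-\bar c(Z)\big)+\omega(Z)-\omega(Z\triangleleft Y). \tag{2}$$

The price is a sum of rule costs in the excursion forest (Lemma 3). Maximizing $g$ under a bound on $\pi$ is therefore another instance of (1). Let $\eta=1/(k^2N)$.

**Algorithm 2** Local search over excursions

1. Set $Z\leftarrow Z_0$ and $\lambda\leftarrow1$.
2. For each excursion forest $H(Z,e)$ of each factor, and each multiple $b$ of $\eta$ in $[-1,1/k^2]$, call $\mathrm{Solve}_{r-1}(H(Z,e),g,\pi,b)$.
3. If some returned $Y$ satisfies $g(Y)-\pi(Y)\ge\eta$, set $Z\leftarrow Z\triangleleft Y$. Then return $Z$ if $\bar c(Z)\ge1-1/k$, and otherwise go to step 2.
4. If $\lambda=1/k$, return $Z$. Otherwise set $\lambda\leftarrow\lambda-1/k$ and go to step 2.

**Theorem 1** *Let $r\ge0$, $m\ge1$, $0<\epsilon<1$ and $k=\max\{2,\lceil6r/\epsilon\rceil\}$. On every feasible instance of (1), Algorithm 1 returns a feasible derivation $Z$ in time $N^{O((r+1)(m+k^2))}$. If $G$ contains no copy of $T_{r+1,m}$, then*

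$$f(Z)\ge\left(\frac1{r+1}-\epsilon\right)\mathrm{OPT}, \tag{3}$$

*and $Z$ is optimal when $r=0$.*

Proof. See appendix.

The algorithm never tests for copies. Their absence is used only in the analysis.

### 3.4 Relation with Discrete Optimization

Excursions play the role of the exchanges between two bases of a matroid. The difference between two derivations splits into excursions, and each of them can be applied separately. Unlike matroid exchanges, they may be arbitrarily large and exponentially numerous, so the search for one is itself a submodular maximization problem.

The ancestor-closed subsets of $T_{h,m}$ form a directed branching greedoid. Theorem 1 says that unless a forest contains these particular greedoids, the nested searches end after a bounded number of levels.

## 4 Classification of Constraints

### 4.1 Lower Bound

Define $\rho_0=1$ and $\rho_r=1-e^{-\rho_{r-1}}$. The map $\alpha\mapsto1-e^{-\alpha}$ is familiar from greedy algorithms with approximate steps (Goundan and Schulz, 2007). Since $1-e^{-x}\le2x/(2+x)$ for $x\ge0$, induction gives $\rho_r\le2/(r+2)$.

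**Theorem 2** *Let $r,s\ge1$, $0<\delta\le\frac12$ and $d=\lceil2\delta^{-1}\ln\delta^{-1}\rceil$. Suppose that $G$ contains a copy of $T_{r,ds}$. There are nonnegative rule costs, a budget, and a random monotone submodular function $f$ with $\mathrm{OPT}=1$ such that the following holds. Every algorithm that makes at most $q$ value queries and returns a feasible derivation has expected value at most*

$$\rho_r+2r\delta+(q+1)(ds)^re^{-s\delta^2/2}. \tag{4}$$

Proof. See appendix.

The algorithm may be randomized, and its computation is unrestricted. Since $\rho_4<0.313$ and $\frac12(1-e^{-1})>0.316$, the guarantee of Morita et al. (2013) cannot be extended to arbitrary scores with polynomially many queries, even for trees with four levels.

### 4.2 Minor-Closed Classes

We call a class of forests *minor-closed* if it is closed under three operations. The first deletes rules, provided that a derivation remains. The second erases a token. The third *inlines* a non-root node that has only one rule, by substituting the children and tokens of that rule wherever the node is a child.

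The *depth* of a class is the supremum of the integers $h\ge1$ such that, for every $m$, some member contains a copy of $T_{h,m}$. It is zero if there is no such $h$. The *threshold* of a class is the supremum of the constant ratios achievable for (1), in expectation and in polynomial time, over all its members, rule costs, budgets and scores.

**Theorem 3** *A minor-closed class of forests has a positive threshold if and only if its depth is finite. If the depth is $r$, then*

$$\frac1{r+1}\le\text{threshold}\le\rho_r\le\frac2{r+2}. \tag{5}$$

Proof. See appendix.

### 4.3 Tree Automata

Let $\mathcal A$ be a nondeterministic top-down automaton on labeled binary trees, with one initial state and with some transitions marked as keeping their position. On an input tree it defines a forest. The nodes are the pairs of a position and a state, the rules are the applicable transitions, and a keeping transition emits its position as a token. These forests need not form a minor-closed class, but the dichotomy still holds, now with a quantitative gap.

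**Theorem 4** *Fix $\mathcal A$, and consider (1) on its forests with arbitrary rule costs.*

*(a) If these forests have finite depth $r$, their threshold satisfies (5).*

*(b) If their depth is infinite, every algorithm with quasi-polynomially many queries has ratio $O(\log\log N/\log N)$ for infinitely many sizes $N$. The ratio $\Omega(1/\log N)$ is achievable in quasi-polynomial time.*

Proof. See appendix.

Thus no fixed automaton has an intermediate optimal loss such as $\Theta(\log\log N)$.

### 4.4 A Sufficient Condition

Depth can be much smaller than the height of the derivations. Call a node a *choice node* if it has at least two rules.

**Proposition 1** *Suppose that, whenever a derivation is cut at the nodes that it shares with another derivation, every downward path in a resulting piece expands at most $h$ choice nodes. Then $G$ contains no copy of $T_{h+1,1}$, so the ratio $1/(h+1)-\epsilon$ is achievable in polynomial time for fixed $h$ and $\epsilon$.*

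Proof. See appendix.

This covers subtree extraction from dependency trees with $h$ levels. It also covers arbitrarily tall and bushy forests in which competing analyses rejoin within $h$ decisions.

## 5 Conclusions and Future Work

We characterized the minor-closed classes of packed forests, and the tree automata, for which budgeted monotone submodular maximization has a constant ratio. The ratio is determined, within a factor of two, by the deepest subtree extraction problem that they contain.

The exact threshold in (5) remains open for general forests when $r\ge1$. Our lower bounds concern value oracles and use costs on rules. If costs are restricted to token lengths, Theorem 1 still applies, but some classes may become easier. Finally, the exponent of the running time is large, and we have not evaluated the algorithm experimentally.

## Appendix

We first establish the structural facts, then analyze the local search, and finally prove the lower bounds. We repeatedly use the following observation.

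(∗) *If $x$ and $y$ are nodes of a derivation $Z$, then $x$ reaches $y$ if and only if $y$ lies in $Z^x$.*

Indeed, if $x$ reaches $y$, some expansion of $x$ contains $y$. Substitute it for $Z^x$. If $y$ were outside $Z^x$, the resulting derivation would contain $y$ twice. The converse is immediate.

**Lemma 1** *(a) Cut two derivations $P$ and $Z$ at a set $B$ of common nodes that includes the root. For each $x\in B$, the pieces $P_x$ and $Z_x$ with top $x$ have the same holes.*

*(b) For a piece $C$ of $P$, the pieces with the same top and holes are the derivations of a forest $F(C)$, computable in polynomial time.*

*(c) Let $C_1,\dots,C_n$ be disjoint pieces of $P$. Replacing each $C_j$ by any derivation of $F(C_j)$ gives a derivation of $G$. The factors share no nodes or tokens with one another or with the heads and tokens of the remaining rules of $P$.*

Proof. (a) The holes are the highest nodes of $B$ strictly below $x$. By (∗), these do not depend on the derivation.

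(b) Let $x$ be the top and $K$ the set of holes. Delete the rules whose heads are in $K$. Also delete every rule whose head reaches some $y\in K$ while none of its children reaches $y$. Erase $K$ from all child lists, and take $x$ as the root. By (∗), every piece with top $x$ and holes $K$ survives.

Conversely, a derivation of the resulting forest can be completed by the rest of $P$. It is therefore a piece with top $x$ whose holes lie in $K$. Given $y\in K$, start at $x$ and repeatedly move to a child that reaches $y$. This ends at a hole that reaches $y$. Distinct members of $K$ do not reach one another by (∗), so this hole is $y$.

(c) The replacements preserve tops and holes, so they give a derivation. A shared node or token would occur twice for some choice of replacements. □

**Lemma 2** *Suppose that $G$ contains no copy of $T_{r+1,m}$. Let $P$ be a derivation whose rules have nonnegative weights of total $W$. There is a set $A\subseteq P$ of at most $m+k^2$ rules such that every component $C$ of $P\setminus A$ has weight at most $W/k^2$ and $F(C)$ contains no copy of $S_{r+1,m}$.*

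Proof. Call a piece $C$ of $P$ *rich* if $F(C)$ contains a copy of $S_{r+1,m}$. Suppose that there are $m$ disjoint rich pieces. Take a copy in each of their factors, together with the remaining rules of $P$. By Lemma 1(c), the choices in the copies are independent and their tokens are distinct. The result is a copy of $T_{r+1,m}$, a contradiction. There are also fewer than $k^2$ disjoint pieces of weight greater than $W/k^2$.

A family of pieces with fewer than $n$ disjoint members can be hit by fewer than $n$ rules. To see this, take a member whose highest rule is deepest. That rule belongs to every member that intersects the chosen one. Select it, remove the members that contain it, and repeat. The chosen members are disjoint.

Apply this to both families, and let $A$ be the union of the two hitting sets. □

**Lemma 3** *Let $Z$ and $P$ be derivations of a forest $F$.*

*(a) For an additive function $\theta$ on the rules of $F$, the difference $\theta(Z\triangleleft Y)-\theta(Z)$ is an additive function of the derivation $Y$ of $H(Z,e)$.*

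*(b) Cut $P$ and $Z$ at all their common nodes. Each piece $P_x\ne Z_x$ is a derivation of some $H(Z,e)$. Over these pieces,*

$$\sum_x\big(\theta(Z\triangleleft P_x)-\theta(Z)\big)=\theta(P)-\theta(Z).$$

*(c) If $H(Z,e)$ contains a copy of $T_{h,m}$, then $F$ contains a copy of $S_{h+1,m}$.*

*(d) If $\tau(P)\ne\tau(Z)$, then $F$ contains a copy of $S_{1,m}$.*

Proof. (a) Let $x$ be the head of $e$. Assign to each rule its original $\theta$-value plus $\theta(Z^y)$ for each erased child $y$. Subtract $\theta(Z^x)$ from the value of $e$, which occurs in every $Y$.

(b) If the highest rule $e$ of $P_x$ belongs to $Z$, all its children are common nodes, and $P_x=Z_x=\{e\}$. Otherwise $P_x$ is a derivation of $H(Z,e)$, since its other heads are outside $Z$. By Lemma 1(a), $Z\triangleleft P_x=(Z\setminus Z_x)\cup P_x$. Summing gives the identity.

(c) Retain in $F$ only the rules of $Z$ and those of the copy, in their original form. The head $x$ of $e$ now has two rules. All other nodes of $Z$ have one rule, and the choice nodes of the copy are outside $Z$. The derivations are $Z$ and the derivations $Z\triangleleft Y$ with $Y$ in the copy.

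Assign $x$ to the new root of the pattern, with $e$ as its keep rule. Then $Z$ has the empty trace, and the trace of $Z\triangleleft Y$ is the new root together with the trace of $Y$. The leaf tokens of the copy are outside $\tau(Z)$, so they occur in $Z\triangleleft Y$ exactly when they occur in $Y$. All three properties of a copy hold.

(d) By symmetry, assume that a token $u$ belongs to $\tau(P)\setminus\tau(Z)$, and let $P_x$ emit it. The rules of $Z\cup P_x$ form a forest with one choice node and two derivations. Exactly one of them emits $u$. □

We now analyze Algorithm 2. A *phase* is the part of a run with a fixed $\lambda$. Put $\Phi_\lambda(Z)=f(Z)-\lambda\bar c(Z)$.

**Lemma 4** *Every move in step 3 increases $\Phi_\lambda$ by at least $\eta$ and preserves feasibility.*

Proof. Let $Z'=Z\triangleleft Y$. By submodularity,

$$f(\tau(Z')\cap\tau(Z))\ge\omega(Z').$$

The remaining tokens of $Z'$ are those of $Y$, and they add at least $g(Y)$. Hence $f(Z')\ge\omega(Z')+g(Y)$. Since $\omega(Z)=f(Z)$, we obtain

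$$\Phi_\lambda(Z')-\Phi_\lambda(Z)\ge g(Y)-\pi(Y)\ge\eta.$$

Moreover, $\omega(Z')\le\omega(Z)$, so

$$\lambda\big(\bar c(Z')-\bar c(Z)\big)\le\pi(Y)\le1/k^2.$$

As $\lambda\ge1/k$, the move increases $\bar c$ by at most $1/k$. Before the move we had $\bar c(Z)<1-1/k$, so $Z'$ is feasible. □

For the next two lemmas, assume that $r\ge1$, that $G$ has no copy of $T_{r+1,m}$, and that $\mathrm{OPT}>0$. Assume also that $\mathrm{Solve}_{r-1}$ has ratio $\alpha\in[0,1]$ on forests with no copy of $T_{r,m}$.

Let $P$ be optimal, and fix an order of its tokens. Let $w(u)$ be the gain of $u$ over its predecessors, and weight each rule of $P$ by the tokens that it emits. We consider the guess $A$ supplied by Lemma 2 for these weights. Since $\nu\le\mathrm{OPT}\le N\nu$, we can also fix a scale at which $\frac12\le\mathrm{OPT}\le1$.

Apply Lemma 1(a) to $P$ and $Z_0$, with $B$ consisting of the root and the heads and children of the rules in $A$. It shows that the components of $P\setminus A$ and $Z_0\setminus A$ define the same factors. If $L=c(Z_0)$, then $P$ is a cheapest derivation containing $A$, so it survives the additional pruning.

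No factor contains a copy of $S_{r+1,m}$. By Lemma 3(c), no excursion forest contains a copy of $T_{r,m}$. Every recursive call therefore has ratio $\alpha$.

**Lemma 5** *Whenever Algorithm 2 reaches step 4,*

$$(1+\alpha)f(Z)\ge\alpha\,\mathrm{OPT}-\lambda(1-\bar c(Z))-1/k. \tag{6}$$

Proof. Within each factor, cut $P$ and $Z$ at their common nodes. There are at most $N$ pieces $P_x\ne Z_x$ in total.

For a token $u$ of $P$, let $\gamma(u)$ be its gain over the union of $\tau(Z)$ and its predecessors in $P$. Let $\gamma_x$ be the sum of these gains over $P_x$. Tokens of $P$ outside the pieces $P_x\ne Z_x$ belong to $\tau(Z)$ and have gain zero. By submodularity and the choice of $A$,

$$\sum_x\gamma_x=g(P),\qquad \gamma_x\le g(P_x),\qquad \gamma_x\le w(P_x)\le1/k^2.$$

We claim that

$$\alpha\gamma_x\le\pi(P_x)+2\eta. \tag{7}$$

This is immediate if $\pi(P_x)>1/k^2$. Otherwise, note that $\pi(P_x)\ge-\lambda\bar c(Z)\ge-1$. Rounding $\pi(P_x)$ up to a multiple of $\eta$ thus gives a budget $b$ tried in step 2. The piece $P_x$ is feasible for that call, so the returned $Y$ satisfies

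$$g(Y)\ge\alpha\gamma_x,\qquad\pi(Y)\le\pi(P_x)+\eta.$$

It was rejected in step 3, so $g(Y)<\pi(Y)+\eta$. This proves (7).

By Lemma 3(b),

$$\sum_x\pi(P_x)=\lambda(\bar c(P)-\bar c(Z))+\omega(Z)-\omega(P)\le\lambda(1-\bar c(Z))+f(Z).$$

Sum (7) over $x$, and use $g(P)\ge\mathrm{OPT}-f(Z)$ and $2N\eta\le1/k$. The result is (6). □

**Lemma 6** *The output $Z$ of Algorithm 2 satisfies*

$$f(Z)\ge\left(\frac{\alpha}{1+\alpha}-\frac6k\right)\mathrm{OPT}.$$

Proof. Since $\mathrm{OPT}\ge\frac12$, it suffices to prove

$$(1+\alpha)f(Z)\ge\alpha\,\mathrm{OPT}-3/k. \tag{8}$$

If the algorithm returns in step 4, then $\lambda=1/k$, and (8) follows from (6).

If it returns in step 3 during the first phase, then $\Phi_1(Z)\ge\Phi_1(Z_0)\ge0$. Hence $f(Z)\ge\bar c(Z)\ge1-1/k$, which implies (8) because $\mathrm{OPT}\le1$.

Finally, suppose that it returns in step 3 during a later phase with multiplier $\lambda$. Let $Z^-$ be the derivation at the end of the preceding phase. Then $\bar c(Z^-)<1-1/k\le\bar c(Z)$, and Lemma 4 gives

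$$f(Z)-f(Z^-)\ge\lambda\big(\bar c(Z)-\bar c(Z^-)\big)\ge0.$$

Apply (6) to $Z^-$ with the multiplier $\lambda+1/k$. We obtain

$$\begin{aligned}
(1+\alpha)f(Z)&\ge(1+\alpha)f(Z^-)+\lambda\big(\bar c(Z)-\bar c(Z^-)\big)\\
&\ge\alpha\,\mathrm{OPT}-\lambda(1-\bar c(Z))-2/k\\
&\ge\alpha\,\mathrm{OPT}-3/k.
\end{aligned}$$

This proves (8). □

**Proof of Theorem 1.** Feasibility follows by induction on $r$ from Lemma 4. The guess $A=\emptyset$ ensures that a derivation is recorded whenever the instance is feasible.

Let $r=0$, and take $A$ from Lemma 2 for an optimal $P$. No factor contains a copy of $S_{1,m}$. By Lemma 3(d), all derivations of a factor have the same yield. The cheapest derivation containing $A$ is therefore feasible and has the same yield as $P$.

The map $\alpha\mapsto\alpha/(1+\alpha)$ is increasing and 1-Lipschitz on $[0,1]$, and it sends $1/r$ to $1/(r+1)$. By Lemma 6 and induction, the ratio of $\mathrm{Solve}_r$ is at least $1/(r+1)-6r/k$. This gives (3).

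It remains to bound the time. To find a cheapest derivation containing $A$, lower the cost of each rule in $A$ by $1+\sum_e|c(e)|$ and run the Viterbi algorithm. The same method computes $\nu$. At every scale, $\Phi_\lambda$ lies in $[-1,N]$ on feasible derivations, so a phase has at most $(N+1)/\eta$ moves. Each level thus makes $N^{O(m+k^2)}$ recursive calls on forests of size at most $N$, and the recursion has $r+1$ levels. □

**Proof of Theorem 2.** Add an always selected root above $T_{r,ds}$. Leaves have height zero, and this root has height $r$.

*The score.* Divide the children of each inner vertex into $s$ groups of size $d$. Independently in each group, choose one uniformly random *good* child. Define

$$\sigma(a)=\begin{cases}e^{-a}&(0\le a\le\delta),\\ e^{-\delta}(1+\delta-a)&(\delta\le a\le1).\end{cases}$$

This function is positive, decreasing and convex. It satisfies $\sigma(a)\le e^{-a}$ and $\sigma(1)\le\delta$.

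For a leaf $v$, let $f_v(S)$ indicate whether its token belongs to $S$. For an inner vertex, put

$$a_v=\frac1s\sum_{u\text{ good}}f_u,\qquad b_v=\frac1s\sum_{u\text{ not good}}f_u,\qquad f_v=\min\left\{1,\frac{1-\sigma(a_v)e^{-b_v}}{1-\delta}\right\},$$

where the sums range over its children. Let $f$ be the function at the root.

Both partial derivatives of $1-\sigma(a)e^{-b}$ are nonnegative and nonincreasing in each argument. Composing it with monotone submodular functions therefore gives a monotone submodular function, and truncation preserves this property. By induction, $f$ is monotone and submodular, with $f(\emptyset)=0$. The subtree formed by following all good children from the root has value one, since $a_v=1$ implies $f_v=1$.

*A reference score.* Let $\psi(z)=(1-e^{-z})/(1-\delta)$. Put $f_v^0=f_v$ at leaves. At inner vertices put

$$z_v=\frac1s\sum_uf_u^0,\qquad f_v^0=\min\{1,\psi(z_v)\}.$$

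The function $f^0$ at the root does not depend on the good children.

Fix a token set $S$, and let $a_v^0$ be the average of $f_u^0(S)$ over the good children of $v$. If $z_v\le\ln\delta^{-1}$, then $a_v^0$ is an average of $s$ independent variables in $[0,1]$, with mean $z_v/d\le\delta/2$. By the inequality of Hoeffding (1963), $a_v^0>\delta$ has probability at most $e^{-s\delta^2/2}$.

There are at most $(ds)^r$ inner vertices. Except with probability $(ds)^re^{-s\delta^2/2}$, each of them satisfies $a_v^0\le\delta$ or $z_v>\ln\delta^{-1}$. In that event $f_v(S)=f_v^0(S)$ for all $v$, by induction from the leaves. In the first case the two formulas coincide, and in the second both equal one.

*The costs.* Let $\mu_0=1$ and $\mu_j=\psi(\mu_{j-1})$. Since $1/(1-\delta)\le1+2\delta$, induction gives $\mu_j\le\rho_j+2j\delta$. For $j\ge1$, let $p_j+t_jz$ be the tangent to $\psi$ at $\mu_{j-1}$. By concavity,

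$$p_j\ge0,\qquad t_j>0,\qquad\psi(z)\le p_j+t_jz,\qquad p_j+t_j\mu_{j-1}=\mu_j.$$

Put $p_0=1$. Give the keep rule of a vertex of height $j<r$ the cost $p_j\prod_{i=j+1}^r(t_i/s)$. The other rules of the copy have cost zero. Set $L=\mu_r-p_r$, and give every rule outside the copy the cost $L+1$.

A feasible derivation $Z$ lies in the copy. Let $R$ be its trace together with the root. For a vertex of height $j$, define

$$C_v=p_j\mathbf 1[v\in R]+\frac{t_j}s\sum_uC_u,$$

omitting the second term at leaves. If $v\notin R$, then $f_v^0(Z)=0$ because $R$ is ancestor-closed. Otherwise the tangent inequality applies. Hence $f_v^0(Z)\le C_v$ by induction. At the root this gives

$$f^0(Z)\le p_r+c(Z)\le\mu_r.$$

For the good subtree, $C_v=\mu_j$ at each selected vertex of height $j$. Its cost is therefore exactly $L$, and $\mathrm{OPT}=1$.

*The algorithm.* Fix its random choices and run it with the oracle $f^0$. This determines at most $q$ queries and one output, independently of the good children. Except with probability $(q+1)(ds)^re^{-s\delta^2/2}$, the functions $f$ and $f^0$ agree on all these sets. The run with $f$ is then identical and has value at most $\mu_r$. Since $f\le1$ always, (4) follows. □

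**Proof of Theorem 3.** If the depth is $r$, then for some $m$ no member contains a copy of $T_{r+1,m}$. Theorem 1 gives the first inequality in (5).

Conversely, let $h\ge1$ be such that the class contains copies of $T_{h,m}$ for every $m$. Take a copy of $T_{h,ds}$, erase all tokens except those of its leaves, and inline all non-root nodes with one rule. The result belongs to the class, is still a copy, and has size $O((ds)^{2h})$.

For fixed $\delta$ and polynomially many queries, the last term of (4) tends to zero as $s\to\infty$. Letting $\delta\to0$ shows that the threshold is at most $\rho_h$. This completes (5), whose upper bound is trivial for $r=0$. If the depth is infinite, $h$ can be arbitrarily large, and the threshold is zero. □

**Proof of Theorem 4.** We first show that if some forest of $\mathcal A$ contains a copy of a pattern $T$, then one of size $O(|T|)$ does. The constant depends only on $\mathcal A$.

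In the input tree, mark the root, the positions of the choice nodes of the copy, and the positions of its leaf tokens. Close the marked set under lowest common ancestors. This gives $O(|T|)$ marks. Removing them leaves $O(|T|)$ connected parts, each with at most one marked position attached below it.

Inside a part, the copy has at most one rule per node. The behavior of the part is thus a partial map from the state at its top to the state at the marked position below. If there is no such position, it is simply a set of accepted states. Only finitely many behaviors are possible. For each, fix a smallest labeled part that realizes it with at most one rule per node. Substituting these representatives preserves exactly the possible combinations of rules at marked positions. We obtain a copy of $T$ on an input of size $O(|T|)$.

Part (a) now follows as in Theorem 3.

For the lower bound in (b), suppose that the algorithm makes at most $\exp((\ln N)^a)$ queries, for an integer $a\ge1$. There are arbitrarily large $r$ for which copies of $T_{r,m}$ exist for every $m$. Apply Theorem 2 with $\delta=r^{-2}$ and $s=r^{2a+8}$, on a forest of size $N=\Theta((ds)^r)$.

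Then $\ln N=O(r\log r)$. For large $r$ we have $q\le\exp(r^{2a})$ and $(ds)^r\le\exp(r^2)$, whereas $s\delta^2/2=r^{2a+4}/2$. The bound (4) is consequently $O(1/r)$, which is $O(\log\log N/\log N)$.

For the algorithm in (b), take $m=2$, $r=\lfloor\log_2N\rfloor$ and $\epsilon=1/(2r+2)$ in Theorem 1. The pattern $T_{r+1,2}$ has more than $N$ leaves, so there is no copy. The ratio is at least $1/(2r+2)$, and the time is $N^{O(\log^5N)}$. □

**Proof of Proposition 1.** Suppose that there is a copy of the chain $T_{h+1,1}$, with vertices $v_0,\dots,v_h$ from top to bottom. Let $P$ be its derivation that uses all keep rules.

Switch $x_{v_i}$ to its drop rule, retaining the keep rule at every other choice node. This changes $P$ only in the subtree at $x_{v_i}$, and for $i<h$ it must remove $\mathrm{keep}_{v_{i+1}}$. Hence $x_{v_0},\dots,x_{v_h}$ lie in this order on a downward path of $P$.

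Let $Z$ be the derivation obtained by switching $x_{v_0}$. If $Z$ contained a later node of this path, up to and including $x_{v_h}$, it would follow $P$ from there. It would then use $\mathrm{keep}_{v_h}$ without $\mathrm{keep}_{v_0}$, which is impossible. Thus a single piece between the common nodes of $P$ and $Z$ expands $h+1$ choice nodes on one path, a contradiction. Theorem 1 applies with $r=h$ and $m=1$. □
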